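\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\begin{document}
\title{Online Aggregation at Capacity Can Require Exponential Backlog on Time-Varying Cyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns aggregation, the mirror image of broadcast: a sink must learn the sum of the readings of all other nodes, round after round. The network is directed, has $n$ nodes, and changes over time. Links carry one symbol per slot, and in every slot each node has a path to the sink. One round per slot can then be sustained. The overhead is linear in $n$ if the underlying graph is acyclic, or if the future topologies are known and the alphabet is large enough. We show that it can be exponential otherwise. We construct random topology sequences, with a spanning tree in every slot, on which every online policy has average backlog $2^{\Omega(n)}$ at rate $1$, and others that force $2^{\Omega(\mu/\log\mu)}$ at rate $1-\epsilon$, where $\mu=\min\{n,1/\epsilon\}$. These bounds hold for arbitrary nonlinear and randomized network codes with global knowledge of the past and present topologies. A simple online policy has backlog below $2^n$, so the first bound is tight up to the constant in the exponent.
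\end{abstract}

\section{Introduction}
Aggregation is the task of delivering to one node the sum of data held by all other nodes. It saves transmissions by adding packets inside the network, just as broadcast saves them by copying packets. It underlies data collection in sensor networks \cite{giridhar} and the reduction step of distributed computations.

The two tasks are usually treated as one. Reversing a broadcast tree gives an aggregation tree, and transposing a linear broadcast code gives a code that computes the sum \cite{koetter,rai}. This correspondence also reverses time. When the topology changes unpredictably, a broadcast policy that reacts to the past turns into an aggregation policy that consults the future.

Sinha, Paschos, Li and Modiano \cite{dag} sought broadcast policies that suit changing topologies. On a directed acyclic graph (DAG) they achieve capacity by delivering packets in order and making each node wait for all of its in-neighbors. They also show that in-order delivery loses throughput on some cyclic graphs. For broadcast this obstacle can be overcome: other policies are throughput-optimal on general graphs \cite{multihop,umw}, and network coding is fast even under arbitrary topology changes \cite{hk,hkm}.

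In this paper, we ask whether cycles can be overcome for aggregation as well. On a DAG the in-order idea carries over and gives linear delay. On cyclic graphs we prove that nothing can replace it: no online policy, coded or not, can guarantee a backlog polynomial in $n$ and $1/\epsilon$ at a fraction $1-\epsilon$ of capacity. This happens even when every single topology, if frozen, would carry the full load with linear delay.

Our results concern directed unit-capacity links and topologies in which every node always has a path to the sink. They are as follows.
\begin{itemize}
\item At rate $1$, the best worst-case backlog of an online policy is $2^{\Theta(n)}$. A batch of $K\ge2^n$ rounds takes $K+2^{\Theta(n)}$ slots in the worst case; see Table~\ref{tab}.
\item At rate $1-\epsilon$, the average backlog of every online policy can be forced to be $2^{\Omega(\mu/\log\mu)}$, where $\mu=\min\{n,1/\epsilon\}$.
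\item Both lower bounds allow arbitrary codes and exact prediction of the next $n/(24\log_2n)$ topologies. In contrast, predicting $\lceil n/\epsilon\rceil$ topologies gives backlog $O(n/\epsilon)$ over fields of size at least $n$.
\item At rate $1/\lceil\log_2n\rceil$, an online policy has backlog $O(n^2\log n)$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Slots for a batch of $K$ symbols on $n$ nodes.}
\label{tab}
\begin{tabular}{llll}
\toprule
Task & Graph & Future & Slots\\
\midrule
Broadcast$^{a}$ & any & unknown & $\le K+n-2$\\
Aggregation & DAG & unknown & $\le K+n-2$\\
Aggregation$^{b}$ & any & known & $\le K+n-2$\\
Aggregation$^{c}$ & any & unknown & $K+2^{\Theta(n)}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize $^{a}$Large fields, high probability. $^{b}$Field size at least $n$.\\ $^{c}$Worst case, for $K\ge2^n$.}
\end{table}

In the literature, the capacity for computing a finite-field sum at one sink of a static network is given by a cut-set bound \cite{appuswamy,rai}. The closest control results are those of Banerjee, Gupta and Shakkottai \cite{banerjee}, who give a throughput-optimal policy for acyclic wired networks and a max-weight policy over aggregation trees for wireless networks. Our connectivity assumption is a directed version of that in \cite{klo}. Aggregation in dynamic networks is studied in \cite{cornejo,abshoff,bramas}. The impossibility results of \cite{cornejo,bramas} concern a single round and restrict how data may be copied or retransmitted. The dissemination lower bound of \cite{dutta} is polynomial and excludes coding. Exponential queues are known for particular adversarial queueing protocols \cite{andrews} and for scheduling many users over an adversarial channel \cite{az}. We know of no earlier superpolynomial backlog bound for computing one sum under arbitrary coding. Our use of randomness at many time scales is in the spirit of selective prediction \cite{qiao}.

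Section~\ref{sec:model} describes the model. Section~\ref{sec:upper} gives the achievability results. Section~\ref{sec:lower} constructs the hard networks and states the lower bounds. The longer proofs are in the appendices.

\section{The Time-Varying Network Model}\label{sec:model}
The network is a directed graph $\mathcal G=(V,E)$ with $n\ge2$ nodes and a sink $r\in V$. In slot $t=1,2,\ldots$, a set $E_t\subseteq E$ of links is ON. Each ON link carries one symbol of a finite field $\F_q$, which its receiver may use from slot $t+1$ on. Links do not interfere. The topology sequence $(E_t)$ is \emph{connected} if every node has a directed path to $r$ in every $E_t$. The sequence may be random, but it does not depend on the data or on the policy.

In round $p$, each node $v\ne r$ has a reading $x_v(p)$. The readings are independent and uniform on $\F_q$, and the sink wants $z(p)=\sum_{v\ne r}x_v(p)$. In a \emph{stream of rate $\lambda\in(0,1]$}, rounds $1,\ldots,\lfloor\lambda t\rfloor$ have arrived by the start of slot $t$. In a \emph{batch of size $K$}, all $K$ rounds are available initially.

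\begin{definition}
A policy belongs to the class $\Pi_\ell$ if each symbol sent in slot $t$ is a function of the sender's available readings, the symbols it received earlier, a common random seed, and $E_1,\ldots,E_{t+\ell}$. The functions are arbitrary and may depend on $\mathcal G$ and on the law of $(E_t)$. Policies in $\Pi_0$ are called \emph{online}.
\end{definition}

\begin{definition}
The backlog $Q(t)$ is the number of arrived rounds whose sums are not determined by the symbols received at $r$ up to slot $t$, given the topology sequence and the seed. The average backlog is
\[
\overline Q=\liminf_{t\to\infty}\frac1t\sum_{s=1}^t\E Q(s).
\]
For a given sequence and seed, the completion time $\tau$ of a batch is the first slot by which all its sums are a function of the symbols received at $r$.
\end{definition}

A policy that delivers every round of a stream within $D$ slots has $Q(t)\le D$. Lower bounds on backlog are therefore also lower bounds on worst-case delay.

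\section{Achieving the Aggregation Capacity}\label{sec:upper}
If the sink has one ON in-link per slot, it cannot learn more than one sum per slot. We show that this rate is achievable on every connected sequence. The first two cases use standard ideas and serve as benchmarks.

\subsection{In-order aggregation on a DAG}
The following is the aggregation counterpart of the in-order rule in \cite{dag}.

\begin{lemma}\label{lem:dag}
If $\mathcal G$ is a DAG, there is an online policy that, on every connected sequence, delivers each round of a stream within $n-1$ slots and completes a batch in $K+n-2$ slots.
\end{lemma}
\begin{IEEEproof}
Number the nodes other than $r$ as $1,\ldots,n-1$ in topological order. For a round arriving in slot $t$, node $i$ adds its reading to the partial sums it has received for that round. It sends the result in slot $t+i-1$ over one ON out-link. The receiver is $r$ or a node whose turn comes later. For a batch, release one round per slot.
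\end{IEEEproof}

\subsection{Aggregation with known future topologies}
\begin{lemma}\label{lem:known}
Let $q\ge n$ and let the sequence be connected. A policy that knows $E_1,\ldots,E_{K+n-2}$ in advance can complete a batch in $K+n-2$ slots. For $0<\epsilon<1$ and $\ell=\lceil n/\epsilon\rceil$, some policy in $\Pi_\ell$ has $Q(t)\le2\ell$ at rate $1-\epsilon$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:known}.
\end{IEEEproof}

The proof counts cuts in the time-expanded graph and transposes a broadcast code. Broadcast itself needs no prediction. If $r$ reaches every node in every slot, the same count applies, and random linear coding attains the resulting cut bound with probability tending to one as $q\to\infty$ \cite{hkm}.

\subsection{Online aggregation on cyclic graphs}
\begin{theorem}\label{thm:upper}
For every $\mathcal G$, there are online policies with the following guarantees on every connected sequence.
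\begin{enumerate}
\item[(a)] At any rate $\lambda\le1$, $Q(t)<2^{n-1}$. A batch completes within $K+n^22^{n-1}$ slots.
\item[(b)] At any rate $\lambda\le1/\lceil\log_2n\rceil$, $Q(t)\le n^2\lceil\log_2n\rceil$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The first policy classifies rounds by subsets of nodes, as is done for broadcast in \cite{multihop}. Both policies move data through bounded buffers along changing paths, an idea familiar from the slide protocol \cite{slide}.

\section{An Exponential Lower Bound on Cyclic Graphs}\label{sec:lower}
We now show that the exponential in Theorem~\ref{thm:upper}(a) cannot be avoided. We describe the network, define a deficit that is meaningful for arbitrary codes, and follow this deficit across time scales.

\subsection{The network}
Fix positive integers $b,d,g$ and $w\ge2$. The network starts with a directed line of $b$ nodes, whose links are always ON. Its first node is $u$ and its last node is $h_0$. The line is followed by $dg$ \emph{gates}. Gate $i$ consists of \emph{switch nodes} $a_{i,1},\ldots,a_{i,w}$ and a \emph{hub} $h_i$. The sink is $r=h_{dg}$, and
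\begin{equation}\label{eq:n}
n=b+dg(w+1).
\end{equation}
In slot $t$, gate $i$ has a \emph{key} $\kappa_i(t)\in\{1,\ldots,w\}$, and its ON links are
\[
h_{i-1}\to a_{i,\kappa_i(t)}\to h_i,
\qquad a_{i,k}\to u\quad(k\ne\kappa_i(t)).
\]
Every $E_t$ is thus a spanning tree directed toward $r$, and the sink has one ON in-link. By Theorem~\ref{thm:upper}(a), the capacity is exactly $1$.

The gates are grouped into $d$ consecutive \emph{stages} of $g$ gates each. Put
\[
L_j=2^{j-1}b,\qquad T=2^db.
\]
The keys of stage $j$ are drawn independently and uniformly in slots $1,L_j+1,2L_j+1,\ldots$, and are held fixed in between. Consecutive \emph{frames} of $T$ slots are then independent and identically distributed.

To see the difficulty, consider a policy that only adds partial sums. At full rate no transmission can be wasted. A packet leaving $u$ should therefore lack exactly one switch reading from each gate, namely that of the switch node through which it will pass. In effect, $u$ must guess the keys that the packet will meet. If the keys of a stage are redrawn before the packet gets there, the guess is right with probability $w^{-g}$. Otherwise the packet waits for a further redraw. This makes it late for the next stage, where redraws are half as frequent.

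\subsection{System state by means of information deficits}
A code need not have identifiable packets, so we measure lateness by entropy. Consider the first frame. Give each node $v\ne r$, at the start, a vector $X_v$ of readings of some common finite length, and let $Z=\sum_vX_v$. For a node set $U$, let $X_{-U}$ denote the readings of the nodes outside $U$. We write $X_{-v}$ when $U=\{v\}$.

All entropies are in base $q$. They are computed over the readings, \emph{for a fixed topology sequence and seed}. When applied to such a quantity, $\E$ averages over the sequence and the seed.

Let $C(t)$ be the symbol sent by $u$ in slot $t$, and let $O_i(t)$ be the symbol received by $h_i$. Superscripts denote histories, so that $C^t=(C(1),\ldots,C(t))$. The \emph{loss} of the policy is
\[
\Delta=T-I(Z;O_{dg}^T)\ge0.
\]
For a divisor $L$ of $T$, the \emph{deficit of gate $i$ at scale $L$} is
\begin{equation}\label{eq:D}
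D_i(L)=T-\sum_{s=0,L,\ldots,T-L}H(O_i^{s+L}\mid C^s,X_{-u}).
\end{equation}
The sum measures the information that leaves $u$ and passes gate $i$ within the same interval of length $L$.

\begin{lemma}\label{lem:basic}
Under any policy, $D_i(L)\le D_{i+1}(L)\le T$, $D_1(b)=T$, and $D_{dg}(T)\le\Delta$.
\end{lemma}
\begin{IEEEproof}
The history $O_{i+1}^t$ is a function of $(O_i^t,X_{-u})$. Because of the line, $O_1^{s+b}$ is a function of $(C^s,X_{-u})$. Finally, $Z$ is independent of $X_{-u}$, so
\[
T-\Delta\le I(Z;O_{dg}^T\mid X_{-u})\le H(O_{dg}^T\mid X_{-u}).
\]
These three facts give the three claims.
\end{IEEEproof}

\subsection{The dynamics of the deficit}
The deficit starts at $T$ and must end at most $\Delta$. The next lemma, which is the core of the argument, limits how much it can fall when the scale doubles.

\begin{lemma}\label{lem:stage}
Consider a policy in $\Pi_\ell$ with $\ell\le b$. Let $\alpha$ and $\omega$ be the first and last gates of stage $j$, and let $L=L_j$. Then
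\begin{multline}\label{eq:stage}
\E D_\omega(2L)\ge\E D_\alpha(L)-w^{-g}\,\E D_\omega(L)\\
-(gw+2)\,\E\Delta-\frac{(2g+1)\ell T}{2L}.
\end{multline}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stage}.
\end{IEEEproof}

The three subtracted terms account for correct guesses, wasted transmissions, and prediction.

\subsection{The lower bounds}
Taking one gate per stage gives the result at full rate.

\begin{theorem}\label{thm:full}
Let $n\ge10$. There is an $n$-node network with a random topology sequence, in which every $E_t$ is a spanning tree directed toward $r$, with the following property. For every $q$, every policy in $\Pi_\ell$ with $\ell\le n/24$ satisfies
\[
\overline Q\ge10^{-4}\,n\,(9/8)^{\lfloor n/10\rfloor}
\]
for a stream of rate $1$, and
\[
\E\tau\ge K+10^{-2}\,n\,(3/2)^{\lfloor n/10\rfloor}
\]
for a batch of any size $K\ge2^n$.
\end{theorem}

With logarithmically many gates per stage, correct guesses become rare, and the bound survives a gap to capacity.

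\begin{theorem}\label{thm:gap}
Let $\epsilon>0$ and $\mu=\min\{n,1/\epsilon\}\ge256$. There is an $n$-node network with a random topology sequence, in which every $E_t$ is a spanning tree directed toward $r$, with the following property. For every $q$, every policy in $\Pi_\ell$ with $\ell\le n/(24\log_2n)$ satisfies
\[
\overline Q\ge\frac{1}{16\mu}\,2^{\lfloor\mu/(16\log_2\mu)\rfloor}
\]
for a stream of rate $1-\epsilon$.
\end{theorem}
\begin{IEEEproof}[Proof of Theorems~\ref{thm:full} and~\ref{thm:gap}]
See Appendix~\ref{app:main}.
\end{IEEEproof}

For example, take $\epsilon=1/n$ and $q\ge n$. On the network of Theorem~\ref{thm:gap}, a policy that sees $n^2$ slots ahead can keep the backlog at most $2n^2$. Every online policy has average backlog $2^{\Omega(n/\log n)}$.

\section{Conclusion}
The duality between broadcast and aggregation does not extend to the backlog of online policies. On connected sequences of directed unit-capacity topologies, aggregation at full rate has linear backlog on DAGs and worst-case backlog $2^{\Theta(n)}$ on general graphs, whatever coding is used.

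The lower bounds use directed links and topology changes on exponentially many slots' worth of time scales, from $b$ to $T/2$. They do not apply to topologies that are independent from slot to slot. They also do not give superpolynomial growth in $n$ when $\epsilon$ is fixed. It remains open whether online policies can guarantee polynomial backlog at a constant rate, improving on the rate $1/\lceil\log_2n\rceil$ of Theorem~\ref{thm:upper}(b).

\appendices

\section{Proof of Lemma~\ref{lem:known}}\label{app:known}
Let $N=K+n-2$. The time-expanded graph has vertices $(v,t)$ for $0\le t\le N$. It has a unit arc from $(v,t-1)$ to $(v',t)$ for each $(v,v')\in E_t$, and $K$ parallel storage arcs from $(v,t-1)$ to $(v,t)$.

Consider a cut separating $(v,0)$ from $(r,N)$, where $v\ne r$. If it cuts a storage arc, its capacity is at least $K$. Otherwise its source side is a chain of node sets $U_0\subseteq\cdots\subseteq U_N$ with $v\in U_0$ and $r\notin U_N$. At most $n-2$ of the inclusions are strict. Whenever $U_{t-1}=U_t$, connectivity gives a link of $E_t$ that crosses the cut. So the capacity is again at least $K$.

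We use the linear multicast theorem \cite{jaggi}: if each of at most $q$ receivers in an acyclic unit-capacity network has min-cut at least $K$ from the source, then a linear code over $\F_q$ delivers $K$ symbols to all of them. Apply it to the reversed time-expanded graph, with source $(r,N)$ and receivers $(v,0)$, $v\ne r$. Including the decoders, every end-to-end transfer matrix is the identity. Now transpose the linear map at every vertex. This gives a code on the original graph whose transfer matrix from each $(v,0)$ to $(r,N)$ is the identity. By linearity, the sink obtains the $K$ sums.

For a stream, divide time into intervals of $\ell$ slots. At most $(1-\epsilon)\ell+1\le\ell-n+2$ rounds arrive in one interval, and they are served as a batch in the next.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
In each slot, fix a spanning tree in $E_t$ directed toward $r$. All bookkeeping below depends only on $E_1,\ldots,E_t$, so every node can carry it out.

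\emph{Part (a).} The \emph{state} of a round is the set $S\subseteq V\setminus\{r\}$ of nodes that have not yet transmitted for it. We maintain that the partial sums held by $S\cup\{r\}$ add up to the desired sum, and that each nonempty state is occupied by at most one round.

In slot $t$, list $V\setminus\{r\}$ as $v_1,\ldots,v_{n-1}$ with children before parents. Put $S_i=\{v_i,\ldots,v_{n-1}\}$ and $S_n=\emptyset$. For each $i<n$, if a round is in state $S_i$, then $v_i$ sends its partial sum for that round to its parent, which adds it to its own. The parent lies in $S_{i+1}\cup\{r\}$, and the round moves to state $S_{i+1}$.

All rounds on this chain of states advance together, so no nonempty state acquires two rounds. The initial state $S_1$ is vacated for the next arrival. Hence $Q(t)<2^{n-1}$.

For a batch, release one round per slot. After $K$ slots, fewer than $n2^{n-1}$ partial sums remain outside $r$. Flood them one at a time. Each takes fewer than $n$ slots, because the set of nodes that know it grows in every slot until it contains $r$.

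\emph{Part (b).} Give each round one token at every node, holding that node's reading, or zero at $r$. A round passes through $k=\lceil\log_2n\rceil$ steps. Each step merges its tokens in pairs and leaves at most one unpaired. Divide time into cycles of $k$ slots. In the $j$th slot of a cycle, step $j$ starts one round that is waiting for it, if there is one.

To plan the step, scan the current tree from the leaves to $r$. At each node, pair off the tokens located there or passed up from its children, and pass up the remaining token, if any. The \emph{destination} of a token is the node where it is paired, or $r$ if it stays unpaired. The paths from the tokens to their destinations are link-disjoint.

To move the tokens, each node $x$ keeps a one-token buffer for every step $j$ and destination $y\ne x$. On a planned path to $y$ of positive length, the first node sends the new token. Each interior node sends the content of its $(j,y)$ buffer, if any, and stores what it receives in that buffer. A node has one outgoing tree link, so it is interior to at most one path, and no buffer overflows. A round finishes the step when all its tokens have reached their destinations, where the pairs are added. The sink always holds a token, so after $k$ steps it holds the sum.

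At the end of cycle $i$, let $W_j(i)$ and $N_j(i)$ count the arrived rounds that have not started and not finished step $j$, respectively. Put $N_0=0$. A round in progress occupies a buffer, so $N_j(i)\le W_j(i)+n(n-1)$. At most one round arrives per cycle. If step $j$ starts a round in cycle $i$, then $W_j(i)\le W_j(i-1)$. Otherwise $W_j(i)\le N_{j-1}(i-1)+1$. Therefore
\[
\sup_iN_j(i)\le\sup_iN_{j-1}(i)+n(n-1)+1,
\]
and $Q(t)\le k(n^2-n+1)+1\le kn^2$.

\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}
We first record a cut inequality. The proof then has four steps. Steps 1 and 2 bound the information that can be prepared for an average key vector. Step 3 shows that the deficit falls only through information prepared for the key vector that actually comes next. Step 4 uses the unpredictability of that vector. Until Step 4, the topology sequence and the seed are fixed.

\begin{lemma}\label{lem:cut}
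Let $U\subseteq V\setminus\{r\}$ be nonempty, and let $\mathcal M$ be the list of symbols sent from $U$ to $V\setminus U$ during the frame. Then
\[
H(\mathcal M\mid X_{-U})-H(\mathcal M\mid Z,X_{-U})\ge T-\Delta.
\]
\end{lemma}
\begin{IEEEproof}
By induction on slots, everything received outside $U$ is a function of $(\mathcal M,X_{-U})$. Also, $Z$ is independent of $X_{-U}$. Hence $T-\Delta\le I(Z;\mathcal M,X_{-U})=I(Z;\mathcal M\mid X_{-U})$.
\end{IEEEproof}

Every node $v\ne r$ sends one symbol per slot. Define the \emph{waste} of the symbol $M$ that it sends in slot $t$ by
\[
\delta(M)=1-H(M\mid X_{-v},\text{ earlier symbols sent by }v)\ge0.
\]
By Lemma~\ref{lem:cut} with $U=\{v\}$, the total waste of each node is at most $\Delta$. The conditioning above determines all symbols of earlier slots, and also the symbols sent by other nodes in slot $t$. So if $\Omega$ consists of such symbols and of readings of nodes other than $v$, then
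\begin{equation}\label{eq:waste}
H(M\mid\Omega)\ge1-\delta(M).
\end{equation}

\emph{Notation.} Renumber the gates of the stage as $1,\ldots,g$, and write $O=O_g$. Call $O_1(t),\ldots,O_g(t)$ the \emph{gate symbols} of slot $t$. Order all gate symbols by slot and then by gate, and let $\Gamma^t$ list those up to slot $t$. Then $\Gamma^t$ is a function of $(O_1^t,X_{-u})$, and hence of $(C^t,X_{-u})$.

A \emph{phase} is an interval $P=(s,s+L]$ of the frame with $L$ dividing $s$. Let $A(P)\in\{1,\ldots,w\}^g$ be the key vector of the stage during $P$.

For an arbitrary vector $A\in\{1,\ldots,w\}^g$, call the nodes $a_{i,A_i}$ \emph{selected} and the other switch nodes of the stage \emph{unselected}. A gate symbol is \emph{foreign} if its sender is unselected. Define the following sets.
\begin{itemize}
\item $U_0$ consists of $u$ and all unselected nodes.
\item For $1\le i\le g$, $U_i$ consists of the line, all earlier stages, gates $1,\ldots,i-1$, the switch nodes of gate $i$, and the unselected nodes of gates $i+1,\ldots,g$.
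\end{itemize}
We have $U_0\subseteq\cdots\subseteq U_g$, and $U_i$ depends only on $A_{i+1},\ldots,A_g$. For $i\ge1$, the symbols leaving $U_i$ are exactly the gate symbols of gate $i$ and the foreign symbols of gates $i+1,\ldots,g$. Put $Y_A=X_{-U_0}$. We write $\avg_A$ for the uniform average over $A$.

For a phase $P=(s,s+L]$, let
\[
\eta(P)=H(O^{s+L}\mid Z,O^s,X_{-U_g}).
\]
Only the $T$ symbols $O^T$ leave $U_g$. Lemma~\ref{lem:cut} therefore gives
\begin{equation}\label{eq:eta}
\sum_P\eta(P)=H(O^T\mid Z,X_{-U_g})\le\Delta.
\end{equation}
Note that $Y_A$ includes $X_{-U_g}$ for every $A$.

\smallskip
\textbf{Step 1: Foreign symbols account for almost all information about $Z$.}
For a gate symbol $M$, define
\[
c_i(M)=1-H(M\mid Z,X_{-U_i},\text{ gate symbols before }M).
\]
Since $U_{i-1}\subseteq U_i$, we have $c_{i-1}(M)\ge c_i(M)$. Let $B_i(A)$ be the sum of $c_i(M)$ over the foreign symbols of gates $i+1,\ldots,g$. In particular, $B_g=0$.

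Let $i\ge1$, and let $\mathcal M$ list the symbols leaving $U_i$. By the chain rule, $H(\mathcal M\mid Z,X_{-U_i})\ge\sum_{M\in\mathcal M}(1-c_i(M))$. Also, $H(\mathcal M\mid X_{-U_i})$ is at most the number of symbols in $\mathcal M$. Lemma~\ref{lem:cut} now yields
\begin{equation}\label{eq:cutc}
B_i+\sum_{t=1}^Tc_i(O_i(t))\ge T-\Delta.
\end{equation}
By the monotonicity of $c_i$,
\[
B_{i-1}\ge B_i+\sum_{t:\,\kappa_i(t)\ne A_i}c_i(O_i(t)).
\]
Neither $B_i$ nor $c_i$ depends on $A_i$. When we average over $A_i$, each slot enters the last sum with weight $1-1/w$. Using \eqref{eq:cutc}, we get
\[
T-\Delta-\avg_AB_{i-1}\le\frac1w\bigl(T-\Delta-\avg_AB_i\bigr).
\]
Iterating from $i=g$ down to $i=1$ gives
\begin{equation}\label{eq:B}
\avg_AB_0(A)\ge(1-w^{-g})(T-\Delta).
\end{equation}

\textbf{Step 2: Little can be prepared for an average key vector.}
For a phase $P=(s,s+L]$ and any $A$, define
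\begin{align*}
\phi_A(P)&=I(Z;\Gamma^{s+L}\mid C^s,\Gamma^s,Y_A),\\
\psi_A(P)&=I(Z;C^{s+L}\mid C^s,\Gamma^{s+L},Y_A),\\
f(P)&=H(O^{s+L}\mid C^s,X_{-u}).
\end{align*}
Informally, $\psi_A(P)$ counts the packets that leave $u$ during $P$, are still on their way at its end, and suit the key vector $A$. By \eqref{eq:D}, $\sum_Pf(P)=T-D_g(L)$. The chain rule and the independence of $Z$ and $X_{-u}$ give
\begin{align}
\sum_P\bigl(\phi_A(P)+\psi_A(P)\bigr)&=I(Z;C^T,\Gamma^T\mid Y_A)\notag\\
&\le I(Z;C^T,X_{-u})\le T.\label{eq:total}
\end{align}

We bound $\phi_A(P)$ from below in two ways. First, expand it symbol by symbol. The term of a gate symbol $M$ is $H(M\mid\Omega)-H(M\mid Z,\Omega)\ge0$, where $\Omega$ consists of $C^s$, $Y_A$ and the gate symbols before $M$. If $M$ is foreign, then $Y_A$ omits the readings of its sender, so \eqref{eq:waste} applies. Moreover, $H(M\mid Z,\Omega)\le1-c_0(M)$. Thus
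\begin{equation}\label{eq:phi1}
\phi_A(P)\ge\sum_{\text{foreign }M\text{ in }P}\bigl(c_0(M)-\delta(M)\bigr).
\end{equation}
Second, $(C^s,\Gamma^s,Y_A)$ is a function of $(C^s,X_{-u})$, and it includes $(O^s,X_{-U_g})$. Hence
\begin{align}
\phi_A(P)&\ge I(Z;O^{s+L}\mid C^s,\Gamma^s,Y_A)\notag\\
&\ge f(P)-\eta(P).\label{eq:phi2}
\end{align}

A phase with $A(P)=A$ has no foreign symbols. Use \eqref{eq:phi2} for these phases and \eqref{eq:phi1} for all others. There are $g(w-1)$ unselected nodes, each with total waste at most $\Delta$. So \eqref{eq:total} gives
\begin{multline*}
\sum_P\psi_A(P)\le T-B_0(A)+g(w-1)\Delta\\
-\sum_{P:\,A(P)=A}\bigl(f(P)-\eta(P)\bigr).
\end{multline*}
Average over $A$ and apply \eqref{eq:eta} and \eqref{eq:B}. The right side is then at most
\begin{multline*}
T-(1-w^{-g})(T-\Delta)+g(w-1)\Delta\\
-w^{-g}\bigl(T-D_g(L)-\Delta\bigr),
\end{multline*}
which equals $w^{-g}D_g(L)+(g(w-1)+1)\Delta$. Consequently,
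\begin{equation}\label{eq:budget}
\avg_A\sum_P\psi_A(P)\le w^{-g}D_g(L)+gw\Delta.
\end{equation}

\textbf{Step 3: Merging two phases.}
Pair the phases consecutively. Consider a pair $P=(s,m]$ and $P'=(m,e]$. Let $A=A(P')$ and $\Omega=(C^s,\Gamma^m,Y_A)$. Then
\begin{multline}\label{eq:m1}
H(O^e\mid C^s,X_{-u})\\
\le H(\Gamma^m\mid C^s,X_{-u})+H(O^e\mid\Omega).
\end{multline}
The first term on the right equals $H(O_1^m\mid C^s,X_{-u})$. For the second,
\begin{align}
H(O^e\mid\Omega)&=H(O^e\mid Z,\Omega)+I(Z;O^e\mid\Omega)\notag\\
&\le\eta(P')+I(Z;C^m,O^e\mid\Omega)\notag\\
&\le\eta(P')+\psi_A(P)+H(O^e\mid C^m,\Omega).\label{eq:m2}
\end{align}

During $P'$, the unselected nodes transmit only to $u$. Their earlier transmissions to hubs are recorded in $\Gamma^m$. So all symbols leaving $U_0$ up to slot $e$ are contained in $(C^e,\Gamma^m)$, and $O^e$ is a function of $(C^e,\Omega)$. Furthermore, $\Omega$ is a function of $(C^m,X_{-u})$. It follows that
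\begin{align}
&H(O^e\mid C^m,\Omega)-H(O^e\mid C^m,X_{-u})\notag\\
&\quad=I(O^e;X_{-u}\mid C^m,\Omega)\notag\\
&\quad\le I(C^e;X_{-u}\mid C^m,\Omega)\notag\\
&\quad\le L-H(C^e\mid C^m,X_{-u})=\sum_{t\in P'}\delta(C(t)).\label{eq:m3}
\end{align}
We also have $H(O^e\mid C^m,X_{-u})\le H(O_1^e\mid C^m,X_{-u})$.

Combine \eqref{eq:m1}--\eqref{eq:m3} and sum over all pairs. The terms $\eta(P')$ add up to at most $\Delta$, and so does the waste of $u$. By \eqref{eq:D},
\begin{equation}\label{eq:merge}
D_g(2L)\ge D_1(L)-2\Delta-\sum_{(P,P')}\psi_{A(P')}(P).
\end{equation}

\textbf{Step 4: The next key vector is unpredictable.}
Fix a pair as in Step 3. For any $A$, put $J_A(x,y)=I(Z;C^x,\Gamma^y\mid Y_A)$, so that
\[
\psi_A(P)=J_A(m,m)-J_A(s,m).
\]
Since $\ell\le b\le L$, we have $m-\ell\ge s$. Define
\[
\psi'_A=J_A(m-\ell,m-\ell)-J_A(s,m-\ell).
\]
One further symbol increases a mutual information by an amount between $0$ and $1$. Hence
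\[
-g\ell\le\psi_A(P)-\psi'_A\le(g+1)\ell.
\]

For a policy in $\Pi_\ell$, the map from the readings to all symbols up to slot $m-\ell$ is determined by the seed and $E_1,\ldots,E_m$. So is the whole family $(\psi'_A)_A$. The vector $A(P')$ is uniform and independent of the seed and of these topologies. Therefore $\E\psi'_{A(P')}=\E\avg_A\psi'_A$, and
\[
\E\psi_{A(P')}(P)\le\E\avg_A\psi_A(P)+(2g+1)\ell.
\]
Sum this over the $T/(2L)$ pairs. Since every $\psi_A(P)$ is nonnegative, \eqref{eq:budget} bounds the resulting sum of averages. Taking expectations in \eqref{eq:merge} now gives \eqref{eq:stage}.

\section{Proof of Theorems~\ref{thm:full} and~\ref{thm:gap}}\label{app:main}
We first relate loss to backlog and then bound the loss in each of the two networks.

\begin{lemma}\label{lem:backlog}
Suppose that every policy in $\Pi_\ell$ has $\E\Delta\ge\Delta_0$, for every length of the reading vectors. Put $G=\Delta_0$ if $\lambda=1$, and $G=\Delta_0-(1-\lambda)T-1$ otherwise. If $0\le G<T$, then every policy in $\Pi_\ell$ has $\overline Q\ge G^2/(2T)$ at rate $\lambda$.
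\end{lemma}
\begin{IEEEproof}
Fix any frame, and let $Z$ list the sums of the $K'$ rounds that arrive in it. We have $K'\ge\lambda T-1$, and $K'=T$ when $\lambda=1$. Regard the readings of earlier rounds and the topologies of all other frames as part of the seed. Everything sent before the frame is a function of this enlarged seed and of the first $\ell$ topologies of the frame. Within the frame, the policy therefore acts as a policy in $\Pi_\ell$ for the $K'$ new rounds.

It follows that the conditional entropy of $Z$, given all that the sink knows at the end of the frame, is at least $K'-T+\Delta_0\ge G$. Given that knowledge, $Z$ has at most $q^{Q(t)}$ possible values, where $t$ is the last slot of the frame. So $\E Q(t)\ge G$.

The backlog grows by at most one per slot, and thus $\E Q(t-i)\ge G-i$. Summing over $0\le i\le\lfloor G\rfloor$ shows that the expected backlogs in each frame add up to at least $G^2/2$.
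\end{IEEEproof}

\emph{Theorem~\ref{thm:full}.} Take $g=1$, $w=4$, $d=\lfloor n/10\rfloor$ and $b=n-5d$. Then \eqref{eq:n} holds and $b\ge n/2\ge12\ell$. Lemma~\ref{lem:stage} becomes
\[
\E D_j(2L_j)\ge\tfrac34\,\E D_j(L_j)-6\,\E\Delta-\frac{3\ell T}{2^jb}.
\]
Chain these inequalities for $j=1,\ldots,d$ by means of Lemma~\ref{lem:basic}. We obtain
\begin{align*}
\E\Delta&\ge\left(\tfrac34\right)^dT\Bigl(1-\frac{3\ell}{b}\sum_{j=1}^d\left(\tfrac23\right)^j\Bigr)-24\,\E\Delta\\
&\ge\tfrac12\left(\tfrac34\right)^dT-24\,\E\Delta.
\end{align*}
Hence $\E\Delta\ge\Delta_0$, where $\Delta_0=(3/4)^dT/50=b(3/2)^d/50$. At rate $1$, Lemma~\ref{lem:backlog} gives
\[
\overline Q\ge\frac{\Delta_0^2}{2T}=\frac{b\,(9/8)^d}{5000}\ge10^{-4}\,n\,(9/8)^d.
\]

Now consider a batch with $K\ge2^n\ge T$. The sink receives one symbol per slot and $H(Z)=K$. So $\tau\ge T$ and $K\le(T-\Delta)+(\tau-T)$. Therefore
\[
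\E\tau\ge K+\Delta_0\ge K+10^{-2}\,n\,(3/2)^d.
\]

\emph{Theorem~\ref{thm:gap}.} Take
\[
w=2,\quad d=\Bigl\lfloor\frac{\mu}{16\log_2\mu}\Bigr\rfloor,\quad g=\lceil\log_2(4d)\rceil,
\]
and $b=n-3dg$. Since $\mu\ge256$, we have $d\ge2$, $3\le g\le\log_2\mu$ and $dg\le\mu/16$. In particular, $b\ge n/2\ge12g\ell$.

Use $D_\omega(L)\le T$ in Lemma~\ref{lem:stage}, and chain the $d$ stages by means of Lemma~\ref{lem:basic}. This gives
\begin{align*}
\E\Delta&\ge T-d\,2^{-g}T-\frac{(2g+1)\ell T}{b}-d(2g+2)\,\E\Delta\\
&\ge\frac T2-d(2g+2)\,\E\Delta.
\end{align*}
As $1+d(2g+2)\le4dg$, we conclude that
\[
\E\Delta\ge\frac{T}{8dg}\ge\frac{2T}{\mu}.
\]
Apply Lemma~\ref{lem:backlog} with $\Delta_0=2T/\mu$ and $\lambda=1-\epsilon$. Since $\epsilon\le1/\mu$ and $T\ge2^{d-1}\mu\ge2\mu$, we have $G\ge T/\mu-1\ge T/(2\mu)$. Therefore
\[
\overline Q\ge\frac{T}{8\mu^2}\ge\frac{2^d}{16\mu},
\]
which is the claimed bound.

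\end{document}
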